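\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Mini-batch Complexity of ERM\\ with Linear Predictors and Non-convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized empirical risk minimization with linear predictors and smooth, possibly non-convex losses whose average is convex. For $n$ examples and condition number $\kappa$, accelerated variance-reduced methods access the examples $\tO(n+n^{3/4}\kappa^{1/2})$ times, a rate that matches lower bounds for general finite sums. We show that for scalar linear predictors $\tO(n+n^{4/5}\kappa^{2/5})$ accesses suffice. The method runs dual-free SDCA on deflated data inside a new accelerated cutting-plane scheme, and it works with any mini-batching scheme. We also prove that the new exponents are optimal. For every mini-batch size $\tau\le\sqrt n$, the number of mini-batch iterations that randomized methods need to reach high accuracy is $\min\{n,(n+n^{4/5}\kappa^{2/5})/\tau\}$, up to logarithmic factors. In particular, non-convex losses are polynomially harder than convex ones, even for linear predictors.
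\end{abstract}

\section{Introduction}

Linear predictors are usually trained by empirical risk minimization (ERM). With data $A_1,\dots,A_n\in\R^{d\times m}$, losses $\phi_i:\R^m\to\R$ and $\lambda>0$, the task is
\begin{equation}\label{eq:P}
\min_{w\in\R^d}\Big[P(w):=f(w)+\frac\lambda2\|w\|^2\Big],\qquad f(w):=\frac1n\sum_{i=1}^n\phi_i(A_i^\top w).
\end{equation}
We work in the setting of Csiba and Richt\'arik \cite{CR}: each $\nabla\phi_i$ is $l_i$-Lipschitz and $f$ is convex, but the individual losses need not be. Let $w^*$ be the minimizer and $P^*=P(w^*)$. For $\epsilon\in(0,1)$, an \emph{$\epsilon$-solution} is a point $w$ with $P(w)-P^*\le\epsilon(P(0)-P^*)$.

To compare rates we use the class $\cP(n,\kappa)$, where $n\ge2$ and $\kappa\ge1$. It consists of all such problems, in any dimension $d$, with $m=1$, $\|A_i\|\le1$, $l_i=1$ and $\lambda\ge1/\kappa$. Matrix norms are spectral unless marked otherwise, and $\tO$ hides factors polylogarithmic in the problem parameters and in $1/\epsilon$.

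\subsection{Background}

Shalev-Shwartz \cite{SS15} discovered that a dual-free form of SDCA converges linearly without convexity of the individual losses. Csiba and Richt\'arik \cite{CR} developed this method, dfSDCA, for problem \eqref{eq:P}, with arbitrary mini-batching schemes and data-dependent bounds. On $\cP(n,\kappa)$ its serial version takes $\tO(n+\kappa^2)$ steps. Acceleration gives $\tO(n+n^{3/4}\sqrt\kappa)$ steps \cite{SS16,Garber}, and with mini-batches of size $\tau$, Katyusha~X \cite{KatX} takes
\begin{equation}\label{eq:old}
\tO\Big(\frac{n+n^{3/4}\sqrt\kappa}{\tau}+\sqrt{\frac{n\kappa}{\tau}}\Big)
\end{equation}
iterations. For convex losses and $\tau\le\sqrt n$, only $\tO((n+\sqrt{n\kappa})/\tau)$ are needed \cite{Kat}.

Shalev-Shwartz \cite{SS16} asked whether $n^{3/4}$ can be lowered to $n^{1/2}$. For general finite sums under average smoothness, Zhou and Gu \cite{ZG} showed that linear-span methods cannot lower it at all. Their bound does not apply to $\cP(n,\kappa)$, where each term depends on a single linear form. This leaves open what non-convex losses cost in ERM itself.

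We will treat a few dominant directions of the data separately. For quadratics this idea is well established. Conjugate gradients pay only additively for outlying eigenvalues \cite{AL}, and low-rank preconditioning speeds up stochastic ridge regression \cite{GOS}. Liu et al.\ \cite{Liu} obtain the optimal full-gradient complexity $\widetilde\Theta(\kappa^{1/3})$ for least squares; their extension beyond quadratics assumes a Lipschitz Hessian. Without that assumption, one can nest an accelerated method inside a cutting-plane method, but the two iteration counts then multiply \cite{Gladin}. Bubeck and Lee \cite{BL} combine cutting planes and acceleration in a different way.

\subsection{Contributions}

We give a method for \eqref{eq:P} that works with an \emph{arbitrary sampling} and whose rate depends on the \emph{spectrum of the data} (Theorem~\ref{thm:general}). On $\cP(n,\kappa)$ it uses
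\begin{equation}\label{eq:new}
\tO\Big(\frac{n+n^{4/5}\kappa^{2/5}}{\tau}+\Big(\frac n\tau\Big)^{2/3}\kappa^{1/3}\Big)
\end{equation}
mini-batches of size $\tau$, preprocessing included (Theorem~\ref{thm:upper}). Up to logarithms this is never worse than \eqref{eq:old}. For $\tau\le\sqrt n\le\kappa$ it is better by the factor $(\kappa/\sqrt n)^{1/10}$. The main tool is an accelerated scheme in which $k$ badly conditioned directions cost $\tO(k)$ \emph{additional} steps, even for non-quadratic objectives.

We then prove a \emph{matching lower bound} for all randomized methods that access the data through mini-batch products (Theorem~\ref{thm:lower}). It allows adaptive choice of the batches, full knowledge of the losses and unlimited computation. So for linear predictors the rate $n^{3/4}\sqrt\kappa$ can be improved, but not to $\sqrt{n\kappa}$. For example, with the common choice $\lambda=1/n$ and with $\tau=\sqrt n$, the iteration counts are as follows.
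\begin{center}
\begin{tabular}{|c|c|c|}
\hline
convex losses \cite{Kat} & non-convex losses \cite{KatX} & non-convex losses, this paper\\ \hline
\rule{0pt}{13pt}$\tO(n^{1/2})$ & $\tO(n^{3/4})$ & $\widetilde\Theta(n^{7/10})$\\ \hline
\end{tabular}
\end{center}

\section{Algorithm}

A sampling $\hat S$ is a random subset of $[n]=\{1,\dots,n\}$ with $p_i:=\Prob(i\in\hat S)>0$. Put $h:=\max_i1/p_i$. We measure cost by the number of independent mini-batches drawn from $\hat S$. A \emph{pass}, such as an evaluation of $P$ and $\nabla P$, is carried out by drawing batches until every example has appeared. After $t$ draws some example is missing with probability at most $ne^{-t/h}$, so a pass costs $O(h\log 2n)$ batches in expectation.

The method uses an orthogonal projection $Q$ whose kernel has dimension at most $k$, where $k\ge1$. One should think of the kernel as the span of the top principal directions of the data. It also uses a proximal weight $\rho\ge\lambda$ and a smoothness bound $L$ for $P$.

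Algorithm~\ref{alg:inner} is dfSDCA applied to $P(x+z)+\frac\rho2\|z\|^2$, with $z$ restricted to the range of $Q$. It stops at a point $y=x+z$ satisfying
\begin{equation}\label{eq:test}
\langle\nabla P(y),x-y\rangle\ge\frac1{2\rho}\|Q\nabla P(y)\|^2 .
\end{equation}
This is a subspace version of the relative error test used in proximal extragradient methods \cite{MS}.

\begin{algorithm}[h]
\caption{Deflated dfSDCA}\label{alg:inner}
\begin{algorithmic}
\State \textbf{Input:} $x\in\R^d$
\State \textbf{Parameters:} $\bar\lambda=\lambda+\rho$, \ $\theta=1/(4h)$, \ $T=\lceil4h\log(500h^4)\rceil$
\Repeat
\State $\alpha_i\gets-\nabla\phi_i(A_i^\top x)$ for all $i$, \quad $z\gets-Q\nabla P(x)/\bar\lambda$
\For{$t=1,\dots,T$}
\State Draw $S\sim\hat S$
\State $r_i\gets\nabla\phi_i(A_i^\top(x+z))+\alpha_i$ and $\alpha_i\gets\alpha_i-\theta r_i/p_i$ for $i\in S$
\State $z\gets z-\frac{\theta}{n\bar\lambda}\sum_{i\in S}QA_ir_i/p_i$
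\EndFor
\Until{$y=x+z$ satisfies \eqref{eq:test}}
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Descend or Cut}\label{alg:outer}
\begin{algorithmic}
\State \textbf{Parameters:} $\eta=\sqrt{\lambda/\rho}$, \ $N=\lceil84/\eta+3k\log(12kL/\lambda)\rceil$
\State \textbf{Initialization:} $w\gets0$, \ $\Gamma\gets\|\nabla P(0)\|^2/(2\lambda)$; return $0$ if $\Gamma=0$
\For{each of $\lceil\log_2(L/(\lambda\epsilon))\rceil$ phases}
\State $s^2\gets\Gamma/(16\rho\eta)$, \ $\gamma\gets\mathcal N(w,s^2I)$, \ $K\gets\R^d$
\For{$j=1,\dots,N$}
\State $c\gets$ mean of $\gamma$ conditioned on $K$
\State $y\gets$ output of Algorithm~\ref{alg:inner} at $x=(1-\eta)w+\eta c$
\If{$P(y)\le P(w)-\eta\Gamma/8$}
\State $w\gets y$ \Comment{descent}
\Else
\State $K\gets K\cap\{u:\langle\nabla P(y),u-c\rangle\le0\}$ \Comment{cut}
\EndIf
\EndFor
\State $\Gamma\gets\Gamma/2$
\EndFor
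\State \Return $w$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:inner} never moves along the kernel of $Q$. That job falls to Algorithm~\ref{alg:outer}, where the usual momentum sequence is replaced by the center of a localization set $K$. Each step either lowers the objective or produces a cut that keeps $w^*$ with a margin. The margin is wide along the range of $Q$. It is narrow along the kernel, but there it enters the analysis only through a logarithm.

\section{Main Results}

\subsection{Arbitrary sampling}

Let $v_1,\dots,v_n\ge0$ be such that, for all $y_1,\dots,y_n\in\R^m$,
\begin{equation}\label{eq:var}
\E\Big\|\sum_{i\in\hat S}A_iy_i-\sum_{i=1}^np_iA_iy_i\Big\|^2\le\sum_{i=1}^np_iv_i\|y_i\|^2 .
\end{equation}
The parameters of \cite{CR} bound the uncentered second moment, so they are admissible. Centering can make them much smaller. If $\hat S$ is a uniformly random set of size $\tau$, the covariance matrix of its indicator vector has norm $\frac\tau n\cdot\frac{n-\tau}{n-1}\le\frac\tau n$. Hence any $v_i\ge\|A_i\|^2$ works, whatever $\tau$ is.

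The data enter the rate through the matrices
\[
M:=\frac1n\sum_{i=1}^nl_iA_iA_i^\top,\qquad V:=\frac1{n^2}\sum_{i=1}^n\frac{l_i^2v_i}{p_i}A_iA_i^\top .
\]

\begin{theorem}\label{thm:general}
Suppose that $f$ is convex, that \eqref{eq:var} holds, that $L\ge\lambda+\|M\|$, and that
\begin{equation}\label{eq:rho}
\rho\ge\max\Big\{\lambda,\ \sqrt{\|QVQ\|/h},\ \|QMQ\|/h\Big\}.
\end{equation}
Then Algorithm~\ref{alg:outer} returns an $\epsilon$-solution with probability one. The expected number of mini-batches it draws is
\[
O\Big(h\Big(\sqrt{\frac\rho\lambda}+k\log\frac{2kL}{\lambda}\Big)\log(2nh)\log\frac{2L}{\lambda\epsilon}\Big).
\]
\end{theorem}

Let $\sigma_j(\cdot)$ denote the $j$-th largest eigenvalue, taken to be zero for $j>d$. With the projection constructed in Section~\ref{sec:defl}, the rate becomes, for any chosen $k\ge1$,
\begin{equation}\label{eq:spectral}
\tO\Big(h\Big[k+\Big(\frac{\sigma_{k+1}(V)}{h\lambda^2}\Big)^{1/4}+\Big(\frac{\sigma_{k+1}(M)}{h\lambda}\Big)^{1/2}\Big]\Big).
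\end{equation}
For scalar predictors the traces of $M$ and $V$ are bounded, so the eigenvalues must decay. This gives a worst-case improvement with no spectral assumption.

\begin{theorem}\label{thm:upper}
Consider a problem in $\cP(n,\kappa)$ and uniformly random batches of size $\tau\in[n]$. With probability at least $2/3$, one can compute $Q$ and find an $\epsilon$-solution within the number of batches given in \eqref{eq:new}.
\end{theorem}

\subsection{Optimality}

Let $m=1$. In one call to the \emph{mini-batch oracle}, a method chooses $S\subseteq[n]$ with $|S|\le\tau$, a vector $w\in\R^d$ and scalars $(y_i)_{i\in S}$. It receives
\[
(A_i^\top w)_{i\in S}\qquad\text{and}\qquad\sum_{i\in S}y_iA_i .
\]
The method knows $n$, $d$, $\lambda$ and the losses, and it sees the data only through this oracle. Its choices and its output are arbitrary measurable functions of past answers and of its own randomness. A mini-batch iteration of dfSDCA, SVRG, Katyusha~X or our method takes $O(1)$ calls.

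Let $\cT(n,\kappa,\tau,\epsilon)$ be the least number of calls with which some method finds an $\epsilon$-solution, with probability at least $2/3$, on every problem in $\cP(n,\kappa)$. A call with $|S|=1$ can reveal an entire example, so always $\cT\le n$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,n_0>0$ such that for all $n\ge n_0$, $\kappa\ge1$, $\tau\in[n]$ and $\epsilon\le n^{-10}$,
\[
\cT(n,\kappa,\tau,\epsilon)\ge\frac{c_0}{\log n}\min\Big\{n,\ \frac{n+n^{4/5}\kappa^{2/5}}{\tau}+\kappa^{1/3}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $n\ge n_0$, $\epsilon\le n^{-10}$ and $\tau\in[n]$ with $\tau^2\le n+n^{4/5}\kappa^{2/5}$. Then
\[
\cT(n,\kappa,\tau,\epsilon)=\widetilde\Theta\Big(\min\Big\{n,\ \frac{n+n^{4/5}\kappa^{2/5}}{\tau}\Big\}\Big).
\]
\end{corollary}

The two theorems also agree at $\tau=n$, where they give $\widetilde\Theta(\min\{n,\kappa^{1/3}\})$. They can differ for batch sizes between the range of Corollary~\ref{cor} and $n$, and we leave that range open. Note also that Theorem~\ref{thm:lower} concerns oracle calls at inverse polynomial accuracy. It is not a lower bound on serial arithmetic cost.

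\section{Deflation}\label{sec:defl}

\paragraph{Computing the projection.} We use randomized subspace iteration \cite[Theorem 1]{MM}. Given a positive semidefinite $d\times d$ matrix $\Sigma$, it performs $O(k\log 2d)$ products with $\Sigma$. With probability at least $0.99$ it returns an orthogonal projection $\Pi$ of rank at most $k$ with $\|(I-\Pi)\Sigma\|\le2\sigma_{k+1}(\Sigma)$. Only the component of the Gaussian starting block in the range of $\Sigma$ matters, so $d$ can be replaced by the rank, which here is at most $nm$.

A product with $M$ or $V$ takes one pass. We run the procedure on both matrices and let the kernel of $Q$ be the sum of the two subspaces. It has dimension at most $2k$, and
\[
\|QMQ\|\le2\sigma_{k+1}(M),\qquad\|QVQ\|\le2\sigma_{k+1}(V)
\]
with probability at least $0.98$. On this event, Theorem~\ref{thm:general} with $\rho$ within a constant factor of the right side of \eqref{eq:rho} gives \eqref{eq:spectral}. The preprocessing takes $\tO(hk)$ batches, which is within the same bound.

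\paragraph{Computing the centers.} This step does not touch the data. The set $K$ is defined by at most $N$ cuts, and conditioning on $K$ changes $\gamma$ only along the span of their normals. Finding $c$ is therefore a problem in dimension at most $N$. The proof needs only that every hyperplane through $c$ leaves at least $1/4$ of the conditional mass on each side. Such a point can be found with high probability in time polynomial in $N$, by averaging samples from a log-concave distribution \cite{BV,LV}.

\paragraph{Arithmetic cost.} For $m=1$, storing the vectors $QA_i$ costs $O(ndk)$ operations, after which each sampled example costs $O(d)$. Take $\tau=1$ and $\kappa\le n^3$ in Theorem~\ref{thm:upper}. The total is then $\tO(d(n+n^{4/5}\kappa^{2/5}))$ operations, plus the cost of the centers. The latter is polynomial in $N=\tO(1+(\kappa/\sqrt n)^{2/5})$ and independent of $d$.

\section{Proofs}

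We use the following standard facts, in which $\xi$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function.
\begin{itemize}
\item[(F1)] If $Z=-Z$, then $\Prob(\xi\in u+Z)\ge e^{-\|u\|^2/2}\Prob(\xi\in Z)$, as one sees by averaging the densities at $u\pm z$. Also $\Prob(|\xi_1|\le2)\ge0.95$, and $\Prob(|\xi_1|\le a)\ge a/2$ for $a\in[0,1]$.
\item[(F2)] $\Prob(|\langle u_j,\xi\rangle|\le a_j\text{ for all }j)\ge\prod_j\Prob(|\langle u_j,\xi\rangle|\le a_j)$ \cite{Sidak}.
\item[(F3)] A half-space containing the mean of a log-concave density has probability at least $1/e$ \cite{LV}.
\item[(F4)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(F5)] If a set has standard Gaussian measure $\Phi(x)$, its $u$-neighborhood has measure at least $\Phi(x+u)$ \cite{Borell}.
\item[(F6)] For $k\le q$, all singular values of a $k\times q$ standard Gaussian matrix are within $\sqrt k+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}.
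\end{itemize}

\subsection{Proof of Theorem~\ref{thm:general}}

The first lemma adapts the potential argument of \cite{SS15,CR}. The changes are that we separate the mean of the update from its variance, and that we retain the matrix $V$ in the bound.

\begin{lemma}[Inner method]\label{lem:inner}
Each execution of the repeat loop in Algorithm~\ref{alg:inner} satisfies \eqref{eq:test} with probability at least $1/2$.
\end{lemma}

\begin{proof}
On the range of $Q$ define $F(z)=P(x+z)+\frac\rho2\|z\|^2$, with minimizer $z^*$ and gradient $\nabla F(z)=Q\nabla P(x+z)+\rho z$. It is $\bar\lambda$-strongly convex. Smoothness of the losses gives
\[
f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\tfrac12u^\top Mu,
\]
so by \eqref{eq:rho} the smoothness constant of $F$ is at most $\bar\lambda+\|QMQ\|\le2h\bar\lambda$.

For all $i$ let $u_i=-\nabla\phi_i(A_i^\top(x+z))$, $\alpha_i^*=-\nabla\phi_i(A_i^\top(x+z^*))$ and $r_i=\alpha_i-u_i$. Define
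\[
B=\|z-z^*\|^2,\quad C_i=\|\alpha_i-\alpha_i^*\|^2,\quad\omega_i=\frac{2\theta v_i}{n^2\bar\lambda^2p_i},\quad D=B+\sum_i\omega_iC_i ,
\]
and mark the values after one step by a plus sign. The relation $\bar\lambda z=Q(\frac1n\sum_iA_i\alpha_i-\lambda x)$ holds initially and is preserved by the updates. Hence $\frac1n\sum_iQA_ir_i=\nabla F(z)$. Splitting the update of $z$ into its mean and fluctuation and using \eqref{eq:var}, we get
\[
\E B^+\le B-\frac{2\theta}{\bar\lambda}\langle\nabla F(z),z-z^*\rangle+\frac{\theta^2}{\bar\lambda^2}\|\nabla F(z)\|^2+\frac\theta2\sum_i\omega_i\|r_i\|^2 .
\]
Co-coercivity gives $\|\nabla F(z)\|^2\le2h\bar\lambda\langle\nabla F(z),z-z^*\rangle$, and the inner product is at least $\bar\lambda B$. Since $\theta=1/(4h)$,
\begin{equation}\label{eq:B}
\E B^+\le\Big(1-\frac{3\theta}2\Big)B+\frac\theta2\sum_i\omega_i\|r_i\|^2 .
\end{equation}
With probability $p_i$ we have $\alpha_i^+=(1-\theta/p_i)\alpha_i+(\theta/p_i)u_i$, and otherwise $\alpha_i^+=\alpha_i$. Expanding the square, as in \cite[Lemma 3]{CR},
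\begin{equation}\label{eq:C}
\E C_i^+=(1-\theta)C_i+\theta\|u_i-\alpha_i^*\|^2-\theta(1-\theta/p_i)\|r_i\|^2 .
\end{equation}
Moreover, for every $z$ in the range of $Q$, condition \eqref{eq:rho} gives
\begin{equation}\label{eq:u}
\sum_i\omega_i\|u_i-\alpha_i^*\|^2\le\frac{2\theta}{\bar\lambda^2}(z-z^*)^\top V(z-z^*)\le\frac{2\theta h\rho^2}{\bar\lambda^2}B\le\frac B2 .
\end{equation}
As $1-\theta/p_i\ge3/4$, relations \eqref{eq:B}--\eqref{eq:u} yield $\E D^+\le(1-\theta)D$.

Initially $\|z\|=\|\nabla F(0)\|/\bar\lambda\le2h\|z^*\|$, and \eqref{eq:u} at the point $0$ gives $\sum_i\omega_iC_i\le\|z^*\|^2/2$. So $D\le10h^2\|z^*\|^2$ at the start, and $\E B\le\|z^*\|^2/(50h^2)$ after $T$ steps. By Markov's inequality, $\|z-z^*\|\le\|z^*\|/(5h)$ with probability at least $1/2$. In that case, since $\bar\lambda\le2\rho$,
\[
\|Q\nabla P(y)+\rho z\|=\|\nabla F(z)\|\le4h\rho\|z-z^*\|\le\tfrac45\rho\|z^*\|\le\rho\|z\| .
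\]
Squaring and using $Qz=z=y-x$ gives \eqref{eq:test}.
\end{proof}

The next lemma uses nothing about Algorithm~\ref{alg:inner} except \eqref{eq:test}. Measuring a localization set by a log-concave prior is familiar from the analysis of Bayes point classifiers \cite{GNT}. Here the required margin comes from a failed descent step.

\begin{lemma}[One phase]\label{lem:outer}
If a phase of Algorithm~\ref{alg:outer} starts with $P(w)-P^*\le\Gamma$, it ends with $P(w)-P^*\le\Gamma/2$.
\end{lemma}

\begin{proof}
Suppose not. Since $P(w)$ never increases, $P(w)-P^*>\Gamma/2$ throughout the phase, and there are fewer than $4/\eta$ descent steps.

Consider a cut step, and put $g=\nabla P(y)$ and $\Delta=P(y)-P^*$. The descent test failed, so $\Delta\ge3\Gamma/8$ and in particular $g\ne0$. By convexity, $\langle g,w-y\rangle\le P(w)-P(y)<\eta\Gamma/8$. Hence \eqref{eq:test} gives
\[
\eta\langle g,c-y\rangle=\langle g,x-y\rangle-(1-\eta)\langle g,w-y\rangle\ge\frac{\|Qg\|^2}{2\rho}-\frac{\eta\Gamma}8 .
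\]
Divide by $\eta$ and add $\langle g,y-w^*\rangle\ge\Delta\ge\Gamma/4+\Delta/3$ to obtain
\[
\langle g,c-w^*\rangle\ge\frac{\|Qg\|^2}{2\rho\eta}+\frac\Gamma8+\frac\Delta3 .
\]
The first two terms sum to at least $2s\|Qg\|$. For the third, $L$-smoothness gives $\Delta\ge\|g\|^2/(2L)$, so $\Delta^2\ge3\Gamma\|g\|^2/(16L)$. Since $\Gamma=16\rho\eta s^2\ge16\lambda s^2$, we conclude that
\begin{equation}\label{eq:margin}
\langle g,c-w^*\rangle\ge s\big(2\|Qg\|+a\|g\|\big),\qquad a:=\sqrt{\lambda/(3L)} .
\end{equation}

Let $g_1,\dots,g_t$ be the cuts of the phase and let $(e_l)$ be an orthonormal basis of the kernel of $Q$. Define the symmetric set
\[
Z=\big\{\xi:\ |\langle Qg_j,\xi\rangle|\le2\|Qg_j\|\text{ for all }j,\quad|\langle e_l,\xi\rangle|\le a/\sqrt k\text{ for all }l\big\}.
\]
For $\xi\in Z$ we have $\langle g_j,\xi\rangle\le2\|Qg_j\|+a\|g_j\|$. By \eqref{eq:margin}, the final set $K$ therefore contains $w^*+sZ$. The mean $w_0$ of $\gamma$ satisfies $\|w_0-w^*\|^2\le2\Gamma/\lambda=32s^2/\eta$. So (F1) and (F2) give
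\[
\gamma(K)\ge e^{-16/\eta}\,(0.95)^t\Big(\frac a{2\sqrt k}\Big)^k .
\]
On the other hand, (F3) gives $\gamma(K)\le(3/4)^t$. Since $\log(0.95/0.75)>1/5$,
\[
t\le\frac{80}\eta+\frac52k\log\frac{12kL}\lambda .
\]
The phase would thus have fewer than $N$ steps, a contradiction.
\end{proof}

The initial value of $\Gamma$ lies between $P(0)-P^*$ and $(L/\lambda)(P(0)-P^*)$. By Lemma~\ref{lem:outer}, the output is an $\epsilon$-solution. By Lemma~\ref{lem:inner}, each call to Algorithm~\ref{alg:inner} terminates almost surely and draws $O(h\log(2nh))$ batches in expectation, including its passes. Multiplying by $N$ and by the number of phases proves Theorem~\ref{thm:general}. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

Here $h=n/\tau$, and we may take $v_i=1$ and $L=\lambda+1$. Then $V=M/\tau$, $\tr M\le1$ and $L/\lambda\le1+\kappa$. Subspace iteration on $M$ gives $\|QMQ\|\le2/k$ with probability at least $0.99$. On this event $\rho=\lambda+\sqrt{2/(kn)}+2/(kh)$ satisfies \eqref{eq:rho}, and
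\[
\sqrt{\rho/\lambda}=O\Big(1+\Big(\frac{\kappa^2}{kn}\Big)^{1/4}+\Big(\frac\kappa{kh}\Big)^{1/2}\Big).
\]
This is $O(k)$ for $k=\lceil(\kappa^2/n)^{1/5}+(\kappa/h)^{1/3}\rceil$. The expected cost is then $\tO(hk)$, which is \eqref{eq:new}. Stopping at ten times the bound on the expectation proves Theorem~\ref{thm:upper}.

For the corollary, put $W=n+n^{4/5}\kappa^{2/5}$, so that $n^2\kappa\le W^{5/2}$. If $\tau\le\sqrt W$, then
\[
(n/\tau)^{2/3}\kappa^{1/3}\le W^{5/6}\tau^{-2/3}\le W/\tau .
\]
Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\cT\le n$. \qed

\subsection{A hard distribution}

Like Braverman et al.\ \cite{BHSW}, we use a random Hessian whose smallest eigenvalue stays uncertain after many queries. Their Schur complement argument needs each query to be a product with the whole Hessian. Mini-batch queries probe individual examples, so we use Gaussian isoperimetry instead. Notation from here on is independent of the preceding proofs.

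Let $q_0$ be a sufficiently large absolute constant, and fix integers with
\begin{equation}\label{eq:qk}
q\ge q_0,\qquad10\le k\le\frac q{1200\log q}.
\end{equation}
Define
\[
\Lambda=2k^2\log q,\qquad\beta=3\sqrt{\frac\Lambda{qk}},\qquad J=\frac{3k^{3/2}\log q}{\sqrt q},\qquad\mu=\frac1{20J}.
\]
Then $\Lambda\le qk/600$, $\beta\le1/8$, $\beta k+\Lambda/\sqrt{qk}\le J\le q/20$, and $1/q\le\mu\le\sqrt q$.

For $G=(G_+,G_-)$ with $G_\pm\in\R^{k\times q}$, set
\[
H=G_+G_+^\top-G_-G_-^\top,\qquad H_\mu=H+\mu I,\qquad\zeta=\lambda_{\min}(H_\mu).
\]
Let $\gamma_0$ be the standard Gaussian law of $G$. Define a function $Z$ and a probability measure $\nu$ by
\[
Z(s)=\E_{\gamma_0}\big[e^{-\beta\tr(H-sI)}\mathbf 1\{H\succeq sI\}\big],\qquad\frac{d\nu}{d\gamma_0}=\frac{e^{-\beta\tr H_\mu}\mathbf 1\{H_\mu\succeq0\}}{Z(-\mu)} .
\]

\begin{lemma}\label{lem:prior}
\begin{itemize}
\item[(a)] $\log Z$ is concave, and $-\Lambda\le\log Z(s)\le0$ for $|s|\le\sqrt{qk}$.
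\item[(b)] $\nu(\zeta\le x)\le Jx$ for $0\le x\le\mu$.
\item[(c)] $\nu(\|G\|_F^2>8qk)\le e^{-q}$. With $\nu$-probability at least $0.99$, we have $\|G\|_F^2\le8qk$ and every column of $G$ has norm at most $R:=16\sqrt{k\log q}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Wishart matrices $W_\pm=G_\pm G_\pm^\top$ have a log-concave density, proportional to $(\det W)^{(q-k-1)/2}e^{-\tr W/2}$ on the positive definite cone. Thus $Z(s)$ is the integral over $(W_+,W_-)$ of a function that is jointly log-concave in $(W_+,W_-,s)$, and (F4) applies. Clearly $Z\le1$.

For the lower bound, $X=(G_++G_-)/\sqrt2$ and $Y=(G_+-G_-)/\sqrt2$ are independent standard Gaussian matrices with $H=XY^\top+YX^\top$. By (F6), with probability at least $1/2$ the eigenvalues of $\Sigma=(XX^\top)^{1/2}$ lie in $[\sqrt q/2,2\sqrt q]$. Fix such an $X$. Then $\Psi=\Sigma^{-1}XY^\top$ is a $k\times k$ standard Gaussian matrix, and $H=\Sigma\Psi+\Psi^\top\Sigma$.

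Let $\Psi_0=(s+1)\Sigma^{-1}/2$, so that $\|\Psi_0\|_F^2\le4k^2$. If every entry of $\Psi-\Psi_0$ is at most $1/(4k\sqrt q)$ in absolute value, then $\|H-(s+1)I\|\le1$, and hence $0\preceq H-sI\preceq2I$. By (F1),
\[
Z(s)\ge\tfrac12e^{-2k}e^{-2k^2}(8k\sqrt q)^{-k^2}\ge e^{-\Lambda}.
\]

(b) By concavity, every chord of $\log Z$ within $[-\mu,0]$ has slope at least that of the chord over $[0,\sqrt{qk}]$. By (a), this slope is at least $-\Lambda/\sqrt{qk}$. Therefore
\[
\nu(\zeta\ge x)=e^{-\beta kx}\frac{Z(x-\mu)}{Z(-\mu)}\ge e^{-Jx}\ge1-Jx .
\]
Since $\nu(\zeta=x)=0$, the claim follows.

(c) By (a), $d\nu/d\gamma_0\le e^\Lambda$. The Chernoff bound gives $\gamma_0(\|G\|_F^2>8qk)\le e^{-1.6qk}$, which proves the first claim.

The measure $\nu$ is invariant under right multiplication of $G_+$ or $G_-$ by an orthogonal matrix. So a column of $G_\pm$ has the law of $G_\pm\xi/\|\xi\|$, where $\xi$ is an independent standard Gaussian vector in $\R^q$. Diagonalizing $G_\pm^\top G_\pm$ and applying Jensen's inequality gives $\E_\xi\exp(\|G_\pm\xi\|^2/(4\|G\|_F^2))\le\sqrt2$. Hence $\|G_\pm\xi\|^2\le8\|G\|_F^2\log q$ except with probability $\sqrt2q^{-2}$. Also $\|\xi\|^2\ge q/4$ except with probability $e^{-q/4}$. If both hold and $\|G\|_F^2\le8qk$, the squared norm is at most $256k\log q$. A union bound over the $2q$ columns finishes the proof.
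\end{proof}

The next lemma is the core of the lower bound. A \emph{linear measurement} is the value of an arbitrary linear functional of $G$.

\begin{lemma}\label{lem:core}
Let $G\sim\nu$, and let $b$ be an independent uniformly random unit vector in $\R^k$. Suppose that a deterministic method sees $b$, makes at most $qk/4$ adaptive linear measurements of $G$, and outputs $\hat w$. Then the event
\[
\mathcal E=\big\{\|H_\mu\hat w-b\|\le q^{-3},\ \|\hat w\|\le2q\big\}
\]
has probability less than $0.6$.
\end{lemma}

\begin{proof}
Assume that $\Prob(\mathcal E)\ge0.6$. We bound $\Prob(\mathcal E,\ \zeta\le q^{-4})$ from above and from below.

\emph{Step 1: success and near-singularity rarely occur together.} Let $e$ be a unit eigenvector of $H_\mu$ for $\zeta$, chosen as a function of $G$. If $\mathcal E$ holds and $\zeta\le q^{-4}$, then
\[
|\langle e,b\rangle|\le q^{-3}+\zeta\|\hat w\|\le3q^{-3}.
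\]
A uniform unit vector satisfies $\Prob(|\langle e,b\rangle|\le a)\le a\sqrt k$. By independence and Lemma~\ref{lem:prior}(b),
\begin{equation}\label{eq:rare}
\Prob(\mathcal E,\ \zeta\le q^{-4})\le Jq^{-4}\cdot3\sqrt k\,q^{-3}\le q^{-11/2}.
\end{equation}

\emph{Step 2: the posterior.} We give the method more information. Each measurement is the sum of a functional of $G_+$ and a functional of $G_-$, and we reveal both. Once $\hat w$ is chosen, we also reveal $G_\pm^\top\hat w$ and then $G_\pm(G_\pm^\top\hat w)$. This takes $q+k\le qk/5$ further measurements per block. We orthonormalize the functionals on each block as they arrive, drop the redundant ones, and pad so that each block receives exactly $\lfloor qk/2\rfloor$.

Let $\mathcal F$ denote the resulting transcript, including $b$. It determines whether $\mathcal E$ holds. Write $G_\pm=\bar G_\pm+\Xi_\pm$, where $\bar G_\pm$ is determined by $\mathcal F$ and $\Xi_\pm$ is the orthogonal projection of $G_\pm$ onto the unmeasured subspace. That subspace has dimension $r=\lceil qk/2\rceil$.

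If $G$ has law $\gamma_0$, then given $\mathcal F$ the $\Xi_\pm$ are independent standard Gaussian vectors in their subspaces. This follows from rotation invariance, by induction over the measurements. By orthogonality,
\[
\tr H_\mu=U_0+U,\qquad U_0=\|\bar G_+\|_F^2-\|\bar G_-\|_F^2+\mu k,\qquad U=\|\Xi_+\|_F^2-\|\Xi_-\|_F^2 .
\]
Let $\gamma_\beta$ be the centered Gaussian law of $(\Xi_+,\Xi_-)$ with independent coordinates, of variance $1/(1+2\beta)$ in the first block and $1/(1-2\beta)$ in the second. By Bayes' rule, when $G\sim\nu$ the law of $(\Xi_+,\Xi_-)$ given $\mathcal F$ is $\gamma_\beta$ conditioned on the closed set
\[
\Omega=\{(\Xi_+,\Xi_-):H_\mu\succeq0\}.
\]

\emph{Step 3: $\Omega$ is small for almost all transcripts.} By Lemma~\ref{lem:prior}(a) and $\beta\le1/8$,
\[
\E_\nu e^{\beta U_0}\le e^\Lambda\,\E_{\gamma_0}e^{-\beta U}=e^\Lambda(1-4\beta^2)^{-r/2}\le e^{\Lambda+2.2\beta^2r}.
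\]
Since $\beta^2r\ge4.5\Lambda$, Markov's inequality gives $\Prob(U_0>3\beta r)\le e^{-\Lambda}$.

Fix a transcript with $U_0\le3\beta r$. On $\Omega$ we have $\tr H_\mu\ge0$, so $U\ge-3\beta r$. Under $\gamma_\beta$, the variable $U$ has mean $-4\beta r/(1-4\beta^2)\le-4\beta r$ and variance at most $5r$. By Chebyshev's inequality,
\[
\gamma_\beta(\Omega)\le\frac5{\beta^2r}\le\frac12 .
\]

\emph{Step 4: the posterior has mass near the boundary.} For such a transcript, write $\gamma_\beta(\Omega)=\Phi(x)$ with $x\le0$, and put $u=q^{-5}$. Rescale the coordinates so that $\gamma_\beta$ is standard. Let $\Omega'$ be the set of points at distance more than $u$ from the complement of $\Omega$. Its $u$-neighborhood lies in $\Omega$, so (F5) gives $\gamma_\beta(\Omega')\le\Phi(x-u)$. Since $(\log\Phi)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$,
\[
\frac{\gamma_\beta(\Omega')}{\gamma_\beta(\Omega)}\le e^{-u\sqrt{2/\pi}}\le1-\frac u2 .
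\]
Undoing the rescaling, with conditional probability at least $u/2$ there is a matrix $G'$ with $\|G-G'\|_F\le2u$ for which $H_\mu(G')$ is not positive semidefinite. If also $\|G\|_F^2\le8qk$, then
\[
\zeta\le\|H(G)-H(G')\|\le4u\sqrt{8qk}+4u^2\le uq=q^{-4}.
\]
Both $\mathcal E$ and $U_0$ are determined by $\mathcal F$. Averaging over transcripts and using Lemma~\ref{lem:prior}(c), we get
\[
\Prob(\mathcal E,\ \zeta\le q^{-4})\ge(0.6-e^{-\Lambda})\frac{q^{-5}}2-e^{-q}\ge\frac{q^{-5}}4 .
\]
This contradicts \eqref{eq:rare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\cT=\cT(n,\kappa,\tau,\epsilon)$. We first show that if $q$ and $k$ satisfy \eqref{eq:qk} and
\begin{equation}\label{eq:cond}
2q+1\le n,\qquad10^5\sqrt q\,k^{5/2}\log^2q\le\kappa,
\end{equation}
then
\begin{equation}\label{eq:T}
\cT\ge\frac{qk}{4(\min\{\tau,2q\}+k)} .
\end{equation}

Draw $(G,b)$ as in Lemma~\ref{lem:core}, and put $d=k$ and $j=\lfloor(n-1)/(2q)\rfloor$. Take $j$ copies of each column of $G_+/R$ with loss $t^2/2$, and $j$ copies of each column of $G_-/R$ with loss $-t^2/2$. Add the example $b$ with loss $-jt/R^2$. The remaining examples and losses are zero. With $\lambda=j\mu/(nR^2)$,
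\[
P(w)=\frac j{nR^2}\Big(\frac12w^\top H_\mu w-b^\top w\Big).
\]
The losses and $\lambda$ do not depend on $(G,b)$. Since $n\le4qj$, we have $1/\lambda\le80qR^2J\le\kappa$.

By Lemma~\ref{lem:prior}, with probability at least $0.94$ the bounds in part (c) hold and $\zeta\ge\mu$. Then $H\succeq0$, so $f$ is convex and the problem belongs to $\cP(n,\kappa)$. In this case $q^{-1}I\preceq H_\mu\preceq q^2I$, and every $\epsilon$-solution $\hat w$ satisfies
\[
\|H_\mu\hat w-b\|^2\le q^2(\hat w-w^*)^\top H_\mu(\hat w-w^*)\le q^2\epsilon\,b^\top H_\mu^{-1}b\le q^{-7}.
\]
It follows that $\|\hat w\|\le2q$, so $\mathcal E$ holds.

Run a method that achieves $\cT$ on this random problem, stopping it after $\cT$ calls in all cases. It achieves $\mathcal E$ with probability at least $0.94\cdot\frac23>0.6$, and the same is true for some fixed value of its random seed. Given $b$, one oracle call can be simulated by $\min\{\tau,2q\}+k$ linear measurements of $G$. Lemma~\ref{lem:core} now gives \eqref{eq:T}.

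It remains to choose the parameters, once for each term of the theorem.

\emph{The term $n/\tau$.} Take $d=\lambda=1$ and $\phi_i(t)=-t$. Let one uniformly random example be a random sign, and let the others be zero. An $\epsilon$-solution must have that sign. In $\cT$ calls the example is touched with probability at most $\cT\tau/n$, so the success probability is at most $\frac12+\cT\tau/(2n)$. Hence $\cT\ge n/(3\tau)$.

\emph{The term $n^{4/5}\kappa^{2/5}/\tau$.} Take $q=\lfloor(n-1)/2\rfloor$, and let $k$ be the largest integer satisfying the upper bounds on $k$ in \eqref{eq:qk} and \eqref{eq:cond}. If $k<10$, then $\kappa=O(\sqrt n\log^2n)$. Thus $n^{4/5}\kappa^{2/5}=O(n\log n)$, and the previous bound suffices. Otherwise $k=\Omega(\min\{n,(\kappa/\sqrt n)^{2/5}\}/\log n)$. Since $\tau\le n$, inequality \eqref{eq:T} gives
\[
\cT\ge\frac18\min\Big\{q,\frac{qk}\tau\Big\}=\Omega\Big(\frac1{\log n}\min\Big\{n,\frac{n^{4/5}\kappa^{2/5}}\tau\Big\}\Big).
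\]

\emph{The term $\kappa^{1/3}$.} Take $q=\lfloor\min\{(n-1)/2,\kappa^{1/3}\}\rfloor$ and $k=\lfloor q/(1200\log q)\rfloor$. If $q<q_0$, then $\kappa=O(1)$ and the first bound suffices. Otherwise \eqref{eq:qk} and \eqref{eq:cond} hold, and \eqref{eq:T} gives $\cT\ge k/12=\Omega(\min\{n,\kappa^{1/3}\}/\log n)$.

The largest of the three bounds is at least their average, which proves the theorem. \qed

\end{document}
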